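# How Many Points Does Inf-Concavelikeness Need?

Claude

*Autonomous unpublished manuscript*

The minimax theorem of M. Ruiz Galán assumes that, on finite sets of columns, no convex combination of rows guarantees more than a single row. We keep his sup-convexlikeness hypothesis and impose this condition on every set of columns, but only for combinations of $p$ rows. For $[0,1]$-valued functions with at most $N$ columns, we prove that the least $p$ forcing a minimax gap of at most $\varepsilon$ is

$$(1+o(1))\left(\frac{\ln\min\{\varepsilon^2N,\,1/\varepsilon\}}{2\varepsilon^2}+\frac{\log_2\ln N}{\varepsilon}\right)$$

as $\varepsilon\to0$ and $\varepsilon^2N\to\infty$. The lower bound is given by finite matrices.

*Keywords:* Minimax theorems, generalized convexity, sparse strategies

*2020 Mathematics Subject Classification:* 49K35, 91A05, 60C05

**Contents**

1. Introduction
2. Approximate minimax inequalities
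3. The hull of a finite family of functions
4. The number of points

## 1. Introduction

The *minimax gap* of a bounded function $\Phi:A\times B\longrightarrow\mathbb R$ is the nonnegative number

$$\operatorname{gap}(\Phi):=\inf_{y\in B}\sup_{x\in A}\Phi(x,y)-\sup_{x\in A}\inf_{y\in B}\Phi(x,y).$$

We call the points of $A$ rows and those of $B$ columns. The convexity conditions under which K. Fan [5] proved that the gap vanishes involve only two rows or two columns at a time. M. Ruiz Galán [16] replaced them with weaker conditions, which involve arbitrarily many. Writing $\Delta_n$ for the set of probability vectors in $\mathbb R^n$, he calls $\Phi$ *inf-concavelike* on $A$ if, for every $n\ge1$,

$$\left.\begin{array}{l}x_1,\dots,x_n\in A\\ s\in\Delta_n\end{array}\right\}\ \Rightarrow\ \inf_{y\in B}\sum_{i=1}^ns_i\Phi(x_i,y)\le\inf_{y\in B}\Phi(x_0,y)\ \text{ for some }x_0\in A. \tag{1}$$

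Dually, $\Phi$ is *sup-convexlike* on $B$ if, for all $n\geq 1$, $y_1,\dots,y_n\in B$ and $t\in\Delta_n$, some $y_0\in B$ satisfies $\sup_x\Phi(x,y_0)\le\sup_x\sum_jt_j\Phi(x,y_j)$.

**Theorem 1.1 ([16, Theorem 2.15]).** *Suppose that $A$ is a nonempty compact space, $B$ is a nonempty set, and $\Phi:A\times B\longrightarrow\mathbb R$ is upper semicontinuous on $A$ and sup-convexlike on $B$. Suppose also that, for some finite $B_1\subset B$, the restriction $\Phi_{|A\times B_0}$ is inf-concavelike on $A$ whenever $B_0$ is finite and $B_1\subset B_0\subset B$. Then the minimax equality holds.*

For Fan's notion, the case of two points implies that of $n$ points [16, Lemma 2.2]. For (1) it does not, so we ask how much of Theorem 1.1 survives when $n$ is bounded. We take $B_1=\emptyset$, which is the strongest form of the hypothesis. Let $p(\varepsilon,N)$ be the least $p$ such that $\operatorname{gap}(\Phi)\le\varepsilon$ for every $\Phi:A\times B\longrightarrow[0,1]$ which has $|B|\le N$, is sup-convexlike on $B$, and satisfies (1) with $n=p$ on each nonempty subset of $B$. Our main result, Theorem 4.3, is that

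$$p(\varepsilon,N)=(1+o(1))\left(\frac{\ln\min\{\varepsilon^2N,\,1/\varepsilon\}}{2\varepsilon^2}+\frac{\log_2\ln N}{\varepsilon}\right)\qquad(\varepsilon\to0,\ \varepsilon^2N\to\infty). \tag{2}$$

Thus the number of points grows with $N$ until $N=\varepsilon^{-3}$. To first order it then stays at $\ln(1/\varepsilon)/(2\varepsilon^2)$, even when $N$ is doubly exponential in $1/\varepsilon$. Eventually it grows again, by about $1/\varepsilon$ each time $N$ is squared. In particular, there is an absolute $\varepsilon_0>0$ such that no bound on $n$ in Theorem 1.1 ensures a gap of at most $\varepsilon_0$, even for finite matrices with entries in $[0,1]$ (Corollary 4.4). We do not treat the range $N=O(\varepsilon^{-2})$.

Let us compare (2) with earlier work. As observed in [16], under the topological assumptions above, the condition with $B_1=\emptyset$ and all $n$ is the weak concavelikeness of G. Kassay and J. Kolumbán [8]. Related weakenings of convexlikeness are studied by A. Stefanescu [17]. Those results are qualitative.

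The closest quantitative results concern the support of $\varepsilon$-optimal mixed strategies, which corresponds to imposing (1) only on the whole of $B$. I. Althöfer [1] and R. J. Lipton and N. E. Young [12] showed that about $\ln N/(2\varepsilon^2)$ rows suffice. P. Klein and N. E. Young [9] proved that this order is optimal when $N$ exceeds a suitable power of $1/\varepsilon$. The approximate Carathéodory theorem of V. Reis and T. Rothvoss [14] gives $O(\varepsilon^{-2}\ln(\varepsilon^2N))$ for $\varepsilon^2N\geq2$. These upper bounds apply to $p(\varepsilon,N)$, and (2) improves their dependence on large $N$ exponentially. The lower bounds do not apply, because a condition imposed on all subsets can be used repeatedly. A different hierarchy in a similar spirit, for subadditive set functions, was introduced by K. Bangachev and S. M. Weinberg [2].

Section 2 contains the upper bounds. Section 3 is the heart of the lower bound: we add to a given matrix all the rows that the $p$-point condition demands, and prove two estimates that survive any number of such additions. Section 4 combines them to obtain (2).

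## 2. Approximate minimax inequalities

**Definition 2.1.** A function $\Phi:A\times B\longrightarrow\mathbb R$ is *hereditarily $p$-inf-concavelike* on $A$ if its restriction to $A\times B_0$ satisfies (1) with $n=p$, for every nonempty finite $B_0\subset B$. We call $\Phi$ *$p$-admissible* if, in addition, $B$ is finite, $\Phi$ takes values in $[0,1]$, and $\Phi$ is sup-convexlike on $B$.

Repetitions are allowed in (1), so the condition becomes stronger as $p$ increases. Hence a $p$-admissible function with at most $N$ columns and gap greater than $\varepsilon$ shows that $p(\varepsilon,N)>p$.

**Example 2.2.** Let $n>p$, $A:=\{0,1,\dots,n\}$ and $B:=\{1,\dots,n,*\}$. For $1\le i,j\le n$ and $x\in A$ put

$$\Phi(i,j):=1-\delta_{ij},\qquad \Phi(0,j):=1-\frac1p,\qquad \Phi(x,*):=1-\frac1n.$$

If $B_0$ omits some $j\le n$, then row $j$ dominates all rows on $B_0$. Otherwise, a combination of $p$ rows has minimum at most $1-1/p$ on $B_0$, and row $0$ attains that value. The average of rows $1,\dots,n$ is constantly $1-1/n$, so the column $*$ witnesses sup-convexlikeness. Thus $\Phi$ is $p$-admissible, with gap $1/p-1/n$. $\square$

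This example might suggest that the gap tends to zero as $p\to\infty$, uniformly in $N$. We shall see that it does not.

Sup-convexlikeness enters the upper bounds only through the next fact.

**Lemma 2.3.** *Let $B$ be finite, let $\Phi:A\times B\longrightarrow[0,1]$ be sup-convexlike on $B$, and let $V<\min_y\sup_x\Phi(x,y)$. Then there is a finitely supported probability $w$ on $A$ such that $\sum_xw(x)\Phi(x,y)\ge V$ for all $y\in B$.*

*Proof.* By the minimax theorem for mixed strategies with finitely many columns [16, Remark 2.10, (6)],

$$\sup_w\min_{y}\sum_xw(x)\Phi(x,y)=\min_t\sup_x\sum_yt(y)\Phi(x,y),$$

where $t$ runs over the probabilities on $B$. By sup-convexlikeness, the right-hand side is at least $\min_y\sup_x\Phi(x,y)$. $\square$

Say that $S\subset B$ is *secured at level $\lambda$* if some $x\in A$ satisfies $\Phi(x,y)\ge\lambda$ for all $y\in S$. For finite $B$, hereditary $p$-inf-concavelikeness means that $\{Z\ge\lambda\}$ is secured at level $\lambda$ whenever $Z$ is a convex combination of $p$ rows.

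The next proof starts with the sampling argument of [1, 12]. It continues with amplification by iterated thresholds, an idea familiar from circuit complexity [18]. For the inequalities of Bernstein and Hoeffding we refer to [4].

**Proposition 2.4.** *Let $p,N\ge3$, $\varepsilon>0$, $0<q\le1/8$ and $L:=\lceil\log_2\ln N\rceil$. Assume that*

$$2qp\ge\ln p\qquad\text{and}\qquad p\ge\frac{\ln(1/q)}{2\varepsilon^2}+\frac L\varepsilon.$$

*Then every $p$-admissible $\Phi$ with at most $N$ columns satisfies $\operatorname{gap}(\Phi)\le\varepsilon+2\varepsilon^2+8q$.*

*Proof.* We may assume that $\min_y\sup_x\Phi>0$. Take $V>0$ and $w$ as in Lemma 2.3, and put

$$u:=\ln(1/q),\qquad t:=\sqrt{\frac{2V(1-V)u}{p}}+\frac up.$$

We claim that

$$\sup_x\min_y\Phi(x,y)\ge V-t-8q-\frac{VL}{p}. \tag{3}$$

This is trivial unless $V>t$. Call a random subset of $B$ *$(\lambda,\delta)$-good* if it is always secured at level $\lambda$ and omits each given column with probability at most $\delta$.

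Draw $p$ independent rows according to $w$, and let $Z$ be their average. Fix $y$. Multiplying $\Phi(\cdot,y)$ by a constant at most $1$ gives a $[0,1]$-valued variable with mean $V$, and hence with variance at most $V(1-V)$. Bernstein's inequality yields

$$\mathbb P(Z(y)<V-t)\le\exp\left(-\frac{pt^2}{2V(1-V)+2t/3}\right)\le q.$$

So $\{Z\ge V-t\}$ is $(V-t,q)$-good.

Suppose that $p$ sets are secured at a level $\lambda\ge0$. Averaging the corresponding rows and using $\Phi\ge0$, we see that the columns omitted by at most $r$ of these sets form a set secured at level $\lambda(1-r/p)$. We apply this observation to independent copies of a good set.

First take $r=8qp$. The number $X$ of copies omitting a given column satisfies $\mathbb Ee^X\le e^{2qp}$, so $\mathbb P(X>8qp)\le e^{-6qp}\le p^{-3}$. We obtain a $((V-t)(1-8q),p^{-3})$-good set.

Next take $r=1$. This turns a $(\lambda,\delta)$-good set into a $(\lambda(1-1/p),p^2\delta^2)$-good set. After $L$ repetitions, each column is omitted with probability at most $p^{-2-2^L}<1/N$. Therefore $B$ itself is secured at level $(V-t)(1-8q)(1-1/p)^L$, and (3) follows.

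Finally, the inequality between the arithmetic and geometric means gives

$$\sqrt{\frac{2V(1-V)u}{p}}+\frac{VL}p\le(1-V)\varepsilon+\frac{V\varepsilon}{p}\left(\frac u{2\varepsilon^2}+\frac L\varepsilon\right)\le\varepsilon.$$

Also $u/p\le2\varepsilon^2$. Insert these bounds in (3) and let $V$ increase to $\min_y\sup_x\Phi$. $\square$

For small $N$ it is better to apply (1) just once. The order of magnitude in the next lemma is known [14], but we need the leading constant. The proof uses the potential method of discrepancy theory [10, 13], with a minimizer in place of an iterative algorithm. See [15] for recent explicit constants in that theory.

**Lemma 2.5.** *Let $|B|\le N$, $g_1,\dots,g_M:B\longrightarrow[0,1]$, $w\in\Delta_M$ and $\varepsilon,\zeta,k>0$. There is $s\in\Delta_M$ with $\sum_is_ig_i\ge\sum_iw_ig_i-\varepsilon$ on $B$ and*

$$|\operatorname{supp}s|\le k+\left(1+\frac1\zeta\right)\left(2+Ne^{-2k\varepsilon^2/(1+\zeta)}\right).$$

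*Proof.* By repeating functions and splitting their weights, we may assume that $z^0:=kw\in[0,1]^M$. Put

$$a_y:=\left(g_i(y)-\tfrac12\right)_{i=1}^M,\qquad\theta:=\frac{4\varepsilon}{1+\zeta},\qquad\mu:=\frac{(1+\zeta)\theta^2}8.$$

Let $z$ minimize

$$\Psi(z):=e^{-\mu\|z\|_2^2}\sum_{y\in B}e^{-\theta\langle a_y,z-z^0\rangle}$$

on the polytope

$$K:=\Big\{z\in[0,1]^M:\ \sum_iz_i=k,\ \ \langle a_y,z-z^0\rangle\ge-k\varepsilon\ \text{ for all }y\in B\Big\}.$$

Then $s:=z/k$ satisfies the required inequality on $B$.

Let $J:=\{y:\langle a_y,z-z^0\rangle=-k\varepsilon\}$. Since $\Psi(z)\le\Psi(z^0)\le N$ and $\|z\|_2^2\le k$,

$$|J|\le Ne^{\mu k-\theta k\varepsilon}=Ne^{-2k\varepsilon^2/(1+\zeta)}.$$

Let $I:=\{i:0<z_i<1\}$. Let $H$ be the space of vectors supported on $I$ and orthogonal to $(1,\dots,1)$, to $z$, and to all $a_y$ with $y\in J$. Then $\dim H\ge|I|-|J|-2$. For a unit vector $h\in H$ and small $|\tau|$ we have $z+\tau h\in K$ and

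$$\Psi(z+\tau h)=e^{-\mu\tau^2}\sum_yc_ye^{-\theta\tau\langle a_y,h\rangle},$$

with $c_y>0$ independent of $h$ and $\tau$. The second derivative at $0$ is nonnegative, that is,

$$\sum_yc_y\left(\theta^2\langle a_y,h\rangle^2-2\mu\right)\ge0.$$

Sum over an orthonormal basis of $H$. Bessel's inequality gives $\sum_h\langle a_y,h\rangle^2\le|I|/4$, so $|I|\ge(1+\zeta)\dim H$. Hence $|I|\le(1+1/\zeta)(|J|+2)$. As at most $k$ coordinates of $z$ equal $1$, the result follows. $\square$

**Corollary 2.6.** *As $\varepsilon\to0$ and $\varepsilon^2N\to\infty$,*

$$p(\varepsilon,N)\le(1+o(1))\min\left\{\frac{\ln(\varepsilon^2N)}{2\varepsilon^2},\ \frac{\ln(1/\varepsilon)}{2\varepsilon^2}+\frac{\log_2\ln N}\varepsilon\right\}.$$

*Proof.* Fix $0<\zeta<1$. Apply Lemma 2.5, with $k:=(1+\zeta)\ln(\varepsilon^2N)/(2\varepsilon^2)$, to the probability in Lemma 2.3. We get a combination of at most $k+(1+1/\zeta)(2+\varepsilon^{-2})=(1+o(1))k$ rows which is at least $V-\varepsilon$ on $B$. If $p$ is at least this number, (1) provides a single row with the same property.

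For the second bound, use Proposition 2.4 with $(1-\zeta)\varepsilon$ in place of $\varepsilon$, with $q:=\zeta\varepsilon/16$, and with the least $p$ satisfying its second assumption. For small $\varepsilon$ we have $p\ge\varepsilon^{-2}$, so $2qp\ge\zeta\sqrt p/8\ge\ln p$, and the resulting gap is at most $\varepsilon$.

In both cases, let $\zeta\to0$. $\square$

## 3. The hull of a finite family of functions

Throughout this section we fix $p\ge2$, a finite set $\Omega$, and functions $g_1,\dots,g_M:\Omega\longrightarrow[0,1]$, called *generators*.

**Definition 3.1.** Let $\mathcal H_0:=\{g_1,\dots,g_M\}$. A *mixture of order $n$* is a convex combination of $p$ members of $\mathcal H_n$, with repetitions allowed. The *cut* of a mixture $Z$ at a level $0<\lambda\le1$ is the function $\lambda\mathbf 1_{\{Z\ge\lambda\}}$. Let $\mathcal H_{n+1}$ consist of $\mathcal H_n$ and all cuts of mixtures of order $n$. The *hull* is $\mathcal H:=\bigcup_n\mathcal H_n$.

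Every member of $\mathcal H$ is itself a mixture. Since a cut of $Z$ lies below $Z$, induction shows that

$$\text{every }h\in\mathcal H\text{ lies below a convex combination of }g_1,\dots,g_M. \tag{4}$$

There is no restriction on the number of generators in this combination.

**Lemma 3.2.** *Let $B\subset\Omega$ be nonempty and let $v,W\in[0,1]$. Suppose that $\frac1M\sum_ig_i\ge W$ on $B$ and that $\min_Bh\le v$ for all $h\in\mathcal H$. Then there is a $p$-admissible function with finitely many rows, $|B|+1$ columns, and gap at least $W-v$.*

*Proof.* For nonempty $S\subset B$ put $f(S):=\sup_{h\in\mathcal H}\min_Sh$. Take as rows the restrictions of the generators to $B$ and the functions $f(S)\mathbf 1_S$. Add a column $*$ on which all rows equal $W$.

For every $\delta>0$, each row is bounded above on $B$ by $h+\delta$ for some $h\in\mathcal H$. Hence a convex combination of $p$ rows is bounded above on $B$ by $Z+\delta$, for some mixture $Z$. If $\min_SZ>0$, cutting $Z$ at this level shows that $\min_SZ\le f(S)$, and otherwise this inequality is trivial. Letting $\delta\to0$, we see that the row $f(S)\mathbf 1_S$ witnesses (1) both on $S$ and on $S\cup\{*\}$. On $\{*\}$ there is nothing to check.

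The average of the generator rows is at least $W$ in every column. Thus every convex combination of columns has maximum at least $W$, which is the maximum of the column $*$. So the function is sup-convexlike and its upper value is $W$. Its lower value is at most $f(B)\le v$. $\square$

We must therefore show that all members of the hull take small values somewhere. To make an induction possible, we bound from below the probability that they do.

**Proposition 3.3.** *Let $0<\beta<V<1$ and $0<c\le1$. Put $\rho:=\beta^3c(V-\beta)/5$ and let $0<\eta\le\rho$. Let $\mathbb P$ be a probability on $\Omega$ such that*

(*i*) *$g_i\ge\beta$ and $\mathbb Eg_i=V$ for all $i$;*

(*ii*) *$\mathbb P(G\le V)\ge c$ for every convex combination $G$ of generators;*

(*iii*) *for every convex combination $G$ of $p$ generators, the event $D:=\{G\le V-\eta\}$ satisfies $\mathbb P(D)\ge\eta/\rho$ and $\mathbb E(g_i\mid D)\le V+\rho$ for all $i$.*

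*Then, with $v:=V-(1-\beta)\eta$, every mixture $Z$ satisfies*

$$v<\lambda\le V\ \Rightarrow\ \mathbb P(Z<\lambda)\ge\lambda-v.$$

*Proof.* Put $\kappa:=1/(\beta(V-\beta))>1$, so that $\beta^2c=5\kappa\rho$. We prove the stronger inequality

$$\mathbb P(Z<\lambda)\ge\kappa(\lambda-v)\qquad(v<\lambda\le V) \tag{5}$$

by induction on the order of $Z$. Thus $Z$ is a convex combination of a function $G$ as in (*iii*) and of cuts of mixtures which satisfy (5). If no generator occurs in $Z$, take $G:=g_1$ with weight zero.

Suppose that (5) fails for some $\lambda$. Write $F:=\{Z<\lambda\}$, $U:=\Omega\setminus F$ and $D:=\{G\le V-\eta\}$. Then

$$\mathbb P(F)<\kappa(\lambda-v)\le\kappa\eta,\qquad\mathbb P(F\mid D)<\kappa\rho<1.$$

The affine functional

$$\Lambda(h):=\beta\,\mathbb E\big((h-\lambda)\mathbf 1_U\big)+(1-\beta)\,\mathbb E(h-\lambda\mid D\cap U)$$

is therefore well defined, and $\Lambda(Z)\ge0$. We reach a contradiction by showing that $\Lambda$ is negative at $G$ and at each cut occurring in $Z$.

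By (*i*), $\mathbb E((G-\lambda)\mathbf 1_U)\le V-\lambda+(V-\beta)\mathbb P(F)$. Since $G\le V-\eta$ on $D$,

$$\Lambda(G)\le V-\lambda-(1-\beta)\eta+\beta(V-\beta)\mathbb P(F)=v-\lambda+\frac{\mathbb P(F)}\kappa<0.$$

Now let $h$ be one of the cuts, let $\lambda'$ be its level, and put $F':=\{h=0\}$. If $\lambda'<\lambda$, then $h<\lambda$ everywhere, so $\Lambda(h)<0$.

If $\lambda\le\lambda'\le V$, the induction hypothesis gives

$$\mathbb P(F'\cap U)\ge\mathbb P(F')-\mathbb P(F)>\kappa(\lambda'-\lambda).$$

As $\lambda'\ge V-\eta\ge V-\beta$, it follows that

$$\Lambda(h)\le\lambda'-\lambda-\beta\lambda'\,\mathbb P(F'\cap U)<(\lambda'-\lambda)\left(1-\frac{\lambda'}{V-\beta}\right)\le0.$$

Finally, let $\lambda'>V$. By (4), $h\le G'$ for a convex combination $G'$ of generators. Then $F'\supset\{G'\le V\}$ and $h\le G'-\beta\mathbf 1_{F'}$, so (*ii*) gives $\mathbb Eh\le V-\beta c$. Using $V-\lambda\le\eta$, we obtain

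$$\mathbb E\big((h-\lambda)\mathbf 1_U\big)\le\mathbb Eh-\lambda+\mathbb P(F)\le\eta+\kappa\eta-\beta c.$$

Since $0\le G'\le1$, condition (*iii*) gives

$$\mathbb E(h-\lambda\mid D\cap U)\le\mathbb E(G'\mid D)+\mathbb P(F\mid D)-\lambda\le\eta+\rho+\kappa\rho.$$

Hence $\Lambda(h)\le\eta+\kappa\eta+\rho+\kappa\rho-\beta^2c\le-\kappa\rho<0$. $\square$

To go below the level $v$ we specialize to the *cube model* with parameters $\pi,\beta\in(0,1)$. Here $\Omega:=\{0,1\}^M$, the coordinates $\omega_i$ are independent with $\mathbb P(\omega_i=1)=\pi$, and

$$g_i(\omega):=\beta+(1-\beta)\omega_i. \tag{6}$$

By induction, all mixtures are increasing functions of $\omega$. We use Harris's inequality [7], which states that increasing functions on this space are nonnegatively correlated. In particular, decreasing events $F_j$ satisfy $\mathbb P(\bigcap_jF_j)\ge\prod_j\mathbb P(F_j)$, and conditioning on a nonempty decreasing event does not increase the mean of any $\omega_i$.

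**Proposition 3.4.** *In the cube model, let $p$ be sufficiently large in terms of $\pi$ and $\beta$. Suppose that $2\beta\le v_0<v_1\le(1+\beta/2)v_0$ and that $\mathbb P(Z<v_1)\ge1/p$ for every mixture $Z$. Put*

$$d:=\frac{(1-\beta)v_0}p,\qquad\ell(\lambda):=p^3\,2^{(v_1-\lambda)/d}.$$

*Then every mixture $Z$ satisfies*

$$v_0\le\lambda\le v_1\ \Rightarrow\ \mathbb P(Z<\lambda)\ge e^{-\ell(\lambda)}.$$

*Proof.* We again use induction on the order of $Z=\sum_{j=1}^ps_jh_j$. Fix $\lambda\in[v_0,v_1]$. Call $j$ *high* if $h_j$ is a generator or a cut of level at least $v_1$. Call it *middle* if $h_j$ is a cut of level $\lambda_j\in[\lambda,v_1)$. For the remaining indices, $h_j<\lambda$ everywhere.

For a high or middle index, consider the decreasing event $F_j:=\{h_j\le\beta\}$. If $j$ is high, then $\mathbb P(F_j)\ge1/p$, provided that $1/p\le1-\pi$. If $j$ is middle, then $h_j=0$ on $F_j$, and the induction hypothesis gives

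$$\mathbb P(F_j)\ge\exp\left(-2^{-u_j}\ell(\lambda)\right),\qquad\text{where }u_j:=\frac{\lambda_j-\lambda}d\ge0.$$

Call a set $I$ of high or middle indices *affordable* if $F_I:=\bigcap_{j\in I}F_j$ has probability at least $e^{-\ell(\lambda)}$. Here $F_\emptyset:=\Omega$. It suffices to construct a random affordable set $I$ such that

$$\mathbb E_I\max_{F_I}h_j<\lambda\qquad(j=1,\dots,p). \tag{7}$$

Indeed, (7) implies $\mathbb E_I\max_{F_I}Z<\lambda$, so $F_I\subset\{Z<\lambda\}$ for some affordable $I$.

Divide the middle indices into the classes

$$C_k:=\{j:\ k-1\le u_j-2/p<k\},\qquad k=0,1,2,\dots,$$

and put $k_0:=\lceil\log_2p\rceil$. For $1\le k\le k_0$, split $C_k$ into *groups* of $k$ indices and at most one smaller group. The union of the classes with $k>k_0$ forms one *last group*. Since $k2^{1-k}\le1$ and $p2^{-k_0}\le1$, the sum of $2^{-u_j}$ over any group is at most $2^{-2/p}\le1-1/p$.

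Moreover $p\ln p\le\ell(\lambda)/p$. By Harris's inequality, the set $I_0$ of all high indices is therefore affordable, and so is its union with any one group. Each singleton in $C_0$ is affordable too.

Put $\gamma_k:=(k+2/p)(1-\beta)/p$, and choose $I$ as follows:

- each singleton in $C_0$, with probability $\gamma_0$;
- for each group in $C_k$ with $1\le k\le k_0$, its union with $I_0$, with probability $\gamma_k$;
- the union of the last group with $I_0$, with probability $\beta/2$;
- the set $I_0$, with the remaining probability.

This is possible for large $p$, because the first three items have total mass at most

$$\frac2p+(1-\beta)\left(1+\frac2p\right)\left(1+\frac{k_0^2}p\right)+\frac\beta2,$$

which tends to $1-\beta/2$.

A high index lies outside $I$ with probability at most $2/p$. For such an index, the left-hand side of (7) is at most $\beta+2/p<2\beta\le\lambda$.

A middle index $j$ lies in $I$ with probability greater than $(\lambda_j-\lambda)/\lambda_j$. Indeed, for $j\in C_k$ with $k\le k_0$ we have $\gamma_k>u_jd/v_0=(\lambda_j-\lambda)/v_0$. In the last group, $\beta/2\ge(v_1-v_0)/v_0>(\lambda_j-\lambda)/v_0$. Since $h_j\le\lambda_j$, and $h_j$ vanishes on $F_I$ when $j\in I$, we obtain (7) for $j$. For the remaining indices (7) is immediate. $\square$

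## 4. The number of points

Two standard probabilistic facts allow us to check the hypotheses of Proposition 3.3. We prove the first, since it is needed uniformly in the weights.

**Lemma 4.1.** *Let $\omega_1,\omega_2,\dots$ be independent $\{0,1\}$-valued variables with mean $\pi\in(0,1)$, and put $\sigma:=\sqrt{\pi(1-\pi)}$.*

(*i*) *For all $n$ and $s\in\Delta_n$, we have $\mathbb P(\sum_is_i\omega_i\le\pi)\ge\sigma^2/8$.*

(*ii*) *For each $\beta>0$ there are $c_1,t_1>0$, depending only on $\pi$ and $\beta$, such that for all $p$, $s\in\Delta_p$ and $0<t\le t_1$,*

$$\mathbb P\Big(\sum_is_i\omega_i\le\pi-t\Big)\ge c_1\exp\left(-\frac{(1+\beta)pt^2}{2\sigma^2}\right).$$

*Proof.* Let $X:=\sum_is_i(\omega_i-\pi)$. Expanding the fourth power gives

$$\mathbb EX^4\le(3+\sigma^{-2})(\mathbb EX^2)^2\le2\sigma^{-2}(\mathbb EX^2)^2.$$

By Hölder's inequality, $(\mathbb E|X|)^2\ge(\mathbb EX^2)^3/\mathbb EX^4\ge\sigma^2\mathbb EX^2/2$. As $X$ is centered, we also have $(\mathbb E|X|)^2=4(\mathbb EX^-)^2\le4\,\mathbb P(X<0)\,\mathbb EX^2$. This proves (*i*).

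Let $D$ be the event in (*ii*). Let $\mathbb P'$ be the law of $p$ independent $\{0,1\}$-valued variables with mean $\pi-t$, and let $R$ be its density with respect to the law of $(\omega_1,\dots,\omega_p)$. By (*i*), $\mathbb P'(D)\ge\sigma^2/9$ for small $t$. With $a:=1+\beta/2$, Hölder's inequality gives

$$\mathbb P(D)\ge\mathbb P'(D)^{a/(a-1)}(\mathbb ER^a)^{-1/(a-1)}.$$

Finally, for small $t$,

$$\begin{aligned}\mathbb ER^a&=\left[\pi\left(1-\frac t\pi\right)^a+(1-\pi)\left(1+\frac t{1-\pi}\right)^a\right]^p\\&=\left[1+\frac{a(a-1)t^2}{2\sigma^2}+O(t^3)\right]^p\le\exp\left(\frac{(a-1)(1+\beta)pt^2}{2\sigma^2}\right).\qquad\square\end{aligned}$$

The second fact is the relative approximation theorem of Y. Li, P. M. Long and A. Srinivasan [11], in the form given in [6]. We state it for intersections of two half-spaces of $\mathbb R^M$, whose Vapnik–Chervonenkis dimension is $O(M)$ by [3].

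**Lemma 4.2.** *There is an absolute constant $C$ with the following property. Let $\mu$ be the uniform probability on a nonempty finite set $X\subset\mathbb R^M$, and let $0<\delta,q<1/2$. Then some probability $\nu$ on $X$, supported on at most $CM\delta^{-2}q^{-1}\ln(1/q)$ points, satisfies*

$$|\nu(R)-\mu(R)|\le\delta\max\{\mu(R),q\}$$

*for every intersection $R$ of two closed half-spaces.*

We can now prove the main result.

**Theorem 4.3.** *As $\varepsilon\to0$ and $\varepsilon^2N\to\infty$,*

$$p(\varepsilon,N)=(1+o(1))\left(\frac{\ln\min\{\varepsilon^2N,\,1/\varepsilon\}}{2\varepsilon^2}+\frac{\log_2\ln N}{\varepsilon}\right).$$

*The same formula holds if only finite sets $A$ are allowed in the definition of $p(\varepsilon,N)$.*

*Proof.* The upper bound follows from Corollary 2.6. For the lower bound, consider a sequence of pairs $(\varepsilon,N)$ with $\varepsilon\to0$ and $\varepsilon^2N\to\infty$. All estimates below refer to sufficiently late terms of this sequence. Put

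$$m:=\min\{\varepsilon^2N,1/\varepsilon\},\qquad L:=\log_2\ln N,\qquad T_1:=\frac{\ln m}{2\varepsilon^2},\qquad T_2:=\frac L\varepsilon,\qquad T:=T_1+T_2.$$

Then $m\to\infty$ and $T\ge\varepsilon^{-2}$. Passing to a subsequence, assume that $T_1/T\to u\in[0,1]$. Fix $0<r<1$ and let $p:=\lfloor rT\rfloor$. It suffices to construct $p$-admissible finite matrices with at most $N$ columns and gap greater than $\varepsilon$.

*Choice of parameters.* Choose $\pi\in[1/2,1)$ such that, with $\sigma:=\sqrt{\pi(1-\pi)}$,

$$\Gamma:=\frac{2\sigma\sqrt u+\pi(1-u)}{\sqrt r}>1.$$

If $u>0$, we take $\pi:=1/(1+u)$, which makes the numerator equal to $1$. If $u=0$, we take $\pi$ close to $1$. Next fix $0<\beta<1/5$ with $(1-4\beta)\Gamma>1$. Let $V:=\beta+(1-\beta)\pi$ and $c:=\sigma^2/8$, and let $\rho$ be as in Proposition 3.3. These constants remain fixed along the sequence. Put

$$t:=(1-\beta)\sigma\sqrt{\frac{2\ln m}p}=2(1-\beta)\sigma\varepsilon\sqrt{\frac{T_1}p},\qquad\eta:=(1-\beta)t,\qquad v:=V-(1-\beta)^2t.$$

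In the cube model, of any dimension, let $G$ be a convex combination of $p$ generators. The event $D:=\{G\le V-\eta\}$ is decreasing and has the form considered in Lemma 4.1(*ii*). That lemma and Harris's inequality give

$$\mathbb P(D)\ge q:=c_1m^{-(1-\beta)},\qquad\mathbb P(\omega_i=1\mid D)\le\pi\quad\text{for all }i. \tag{8}$$

Moreover,

$$\eta=O(\varepsilon)=O(1/m)=o(q). \tag{9}$$

*Case 1: $u<1$.* We use the cube model with $M:=\lfloor\log_2N\rfloor-1$, so that $M\ge\ln N$ and $2^M+1\le N$. By Lemma 4.1(*i*), (8) and (9), Proposition 3.3 applies. Since $pt\to\infty$, the level $v_1:=v+1/p$ is at most $V$. Thus $\mathbb P(Z<v_1)\ge1/p$ for every mixture $Z$. Set

$$v_0:=v_1-\frac{(1-\beta)^3\pi L}p.$$

Both $v_0$ and $v_1$ tend to $V\ge\pi\geq1/2$, so Proposition 3.4 applies as well. Since $v_0\ge(1-\beta)\pi$, we have $(v_1-v_0)/d\le(1-\beta)L$. Therefore

$$h\in\mathcal H\ \Rightarrow\ \mathbb P(h<v_0)\ge\exp\left(-p^3(\ln N)^{1-\beta}\right). \tag{10}$$

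Let $B:=\{\frac1M\sum_ig_i\ge V-1/p\}$. Hoeffding's inequality gives

$$\mathbb P(\Omega\setminus B)\le e^{-2M/p^2}\le e^{-2(\ln N)/p^2}. \tag{11}$$

Because $u<1$, we have $L=\varepsilon T_2\ge(1-u)\varepsilon T/2\ge(1-u)\sqrt p/2$. Hence $(\ln N)^\beta=2^{\beta L}>p^5$, and the bound in (10) exceeds that in (11). So every member of $\mathcal H$ is smaller than $v_0$ somewhere on $B$.

Lemma 3.2 now yields a $p$-admissible finite matrix with at most $N$ columns and gap at least

$$V-\frac1p-v_0=(1-\beta)^3\varepsilon\left(2\sigma\sqrt{\frac{T_1}p}+\frac{\pi T_2}p\right)-\frac2p.$$

After division by $\varepsilon$, this tends to

$$(1-\beta)^3\left(2\sigma\sqrt{\frac ur}+\frac{\pi(1-u)}r\right)\ge(1-\beta)^3\Gamma>1.$$

*Case 2: $u=1$.* Now $\pi=\sigma=1/2$. The cube may have too many points, so we replace it with a sample. Let $M:=\lceil2p/\beta^2\rceil$ and

$$X:=\Big\{\omega\in\{0,1\}^M:\ \Big|\frac1M\sum_i\omega_i-\frac12\Big|\le\beta t\Big\}.$$

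By Hoeffding's inequality, the complement of $X$ has probability at most $2e^{-2M\beta^2t^2}\le2/m=o(q)$. In view of (8), the uniform probability $\mu$ on $X$ satisfies, uniformly in $D$ and $i$,

$$\mu(D)\ge\frac q2,\qquad\mu(\omega_i=1\mid D)\le\frac12+o(1).$$

Apply Lemma 4.2 with $\delta:=\rho/4$ and with $q/2$ in place of $q$. The reflection $\omega\mapsto(1-\omega_i)_i$ preserves $\mu$ and the family of half-spaces. We may therefore average $\nu$ with its reflection, which keeps the approximation property and at most doubles the support. Denote the resulting symmetric probability again by $\nu$, and its support by $\Omega$. Since $p\le2T_1=\varepsilon^{-2}\ln m$ and $m\le\varepsilon^2N$,

$$|\Omega|=O\left(\varepsilon^{-2}m^{1-\beta}\ln^2m\right)=o(N).$$

We apply Proposition 3.3 to $(\Omega,\nu)$ and the restrictions of the generators (6). Conditions (*i*) and (*ii*) hold by symmetry. For (*iii*), both $D$ and $D\cap\{\omega_i=1\}$ are cut out by two closed half-spaces. Hence $\nu(D)\ge(1-\delta)q/2\ge\eta/\rho$ by (9), and

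$$\nu(\omega_i=1\mid D)\le\frac{\mu(\omega_i=1\mid D)+\delta}{1-\delta}\le\frac12+\rho.$$

It follows that $\min_\Omega h\le v$ for all $h$ in the hull.

On the other hand, $\frac1M\sum_ig_i\ge V-\beta t$ on $\Omega\subset X$. Lemma 3.2, with $B:=\Omega$, yields a $p$-admissible finite matrix with at most $N$ columns and gap at least

$$V-\beta t-v\ge(1-3\beta)t.$$

After division by $\varepsilon$, the right-hand side tends to $(1-3\beta)(1-\beta)\Gamma\ge(1-4\beta)\Gamma>1$. This completes the proof. $\square$

Finite matrices satisfy the topological assumptions of Theorem 1.1, and our examples satisfy the $p$-point condition for every choice of $B_1$. The following consequence therefore rules out any version of that theorem with $n$ bounded independently of $B$, even one that allows a small fixed error.

**Corollary 4.4.** *There is an absolute constant $\varepsilon_0>0$ such that, for every $p$, some $p$-admissible finite matrix has gap greater than $\varepsilon_0$.*

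*Proof.* By Theorem 4.3 for finite sets $A$, there are $\varepsilon_0,K>0$ such that $p(\varepsilon_0,N)\ge(\log_2\ln N)/(2\varepsilon_0)$ whenever $\varepsilon_0^2N\ge K$. Let $N\to\infty$. $\square$

**Remark 4.5.** The asymmetry of the hypotheses in Theorem 1.1 is essential here. Suppose that a finite matrix is hereditarily $2$-inf-concavelike, and satisfies the two-point sup-convexlikeness condition on every nonempty set of rows. Then its gap is zero. The argument is the classical induction on columns used for Fan's theorem, and we claim no novelty for it.

Let $\lambda>\max_x\min_y\Phi(x,y)$, and let $S$ be a set of least cardinality which is not secured at level $\lambda$. Suppose that $S$ contains distinct points $y_1,y_2$. Let $A_0$ be the nonempty set of rows which are at least $\lambda$ on $S\setminus\{y_1,y_2\}$. No combination of two rows of $A_0$ is at least $\lambda$ at both $y_1$ and $y_2$.

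A game with two columns has an optimal strategy using at most two rows, so the game on $A_0\times\{y_1,y_2\}$ has mixed value less than $\lambda$. The condition on columns then gives $y_0$ with $\Phi(\cdot,y_0)<\lambda$ on $A_0$. Replacing $y_1,y_2$ with $y_0$ contradicts the minimality of $S$. Thus $|S|=1$, and $\min_y\max_x\Phi(x,y)<\lambda$.
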